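\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\sat}{sat}
\newtheorem{theorem}{Theorem}
\newenvironment{proofref}[1]{\emph{Proof of Theorem~#1:}}{\hfill$\blacksquare$}

\title{\LARGE \bf
A Short Proof of a Stability Condition for Inverters with Current Magnitude Limits
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A limit on the current magnitude makes an inverter nonlinear even when its circuit model and its controller are linear. For a discrete-time model of this kind, Joswig-Jones and Zhang proved that a reference strictly inside the limit is asymptotically stable if the closed-loop matrix has spectral norm less than one. Their proof, like the shorter textbook argument by projection, has to bound an inner product between the current and the reference.

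In this paper, we give a proof in which that inner product cancels. We weight the squared error after saturation by the factor that the limiter divides out, and a single identity then accounts for the nonlinearity. For the same model and the same norm condition, this yields global exponential stability in any dimension, for references inside or on the limit.
\end{abstract}

\section{INTRODUCTION}

Solar, wind and storage plants deliver their power through inverters, whose switches tolerate little more than their rated current. A common protection is to scale the current vector back whenever its magnitude is too large. This can defeat a controller that works well without the limit, since the current may come to rest on the boundary and never reach its reference~\cite{jz2024}.

Joswig-Jones and Zhang~\cite{jz2024} ruled out this behavior for a simplified inverter model with linear feedback. Their main theorem says that a reference strictly inside the limit is asymptotically stable if the gain satisfies a linear matrix inequality (LMI), which is equivalent to the closed-loop matrix having spectral norm below one. Later work enforces the limit by other means, including safety filters~\cite{jz2025} and online optimization~\cite{streitmatter2026}.

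Norm conditions of this type go back to the study of overflow in digital filters~\cite{barnes1977,liu1992}. The reasoning, which we also follow, is that the linear step shrinks the error and the nonlinearity does not enlarge it. All of the work lies in the second claim, because the limiter scales toward the origin while the error is measured from the reference. In~\cite{jz2024} the claim is proved with an orthogonal decomposition and the Cauchy--Schwarz inequality. The shortest existing route that we know is to recognize the limiter as the projection onto a ball, and to use the nonexpansiveness of projections onto closed convex sets~\cite{cheney1959,bauschke2017}. Written out, this also requires a bound on an inner product.

In this paper, we remove that step. The squared errors before and after saturation are compared with unequal weights, chosen to make their cross terms equal. The resulting identity is classical: it is a case of Stewart's theorem in plane geometry~\cite{coxeter1967}, and the same cancellation underlies the Dunkl--Williams inequality in inner product spaces~\cite{dunkl1964}. Our contribution is to use it for the stability theorem of~\cite{jz2024}, which then has a self-contained proof of a few lines.

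\section{SYSTEM MODEL}

\subsection{Model}
We use the discrete-time model of~\cite{jz2024}, in which an inverter feeds an infinite bus. The state is the current in the dq frame, the input consists of the voltage magnitude and angle, and the discretized filter dynamics are given by matrices $A$ and $B$. These are $2\times 2$ in~\cite{jz2024}. Their entries and sizes do not matter here, so we allow any $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$.

\subsection{Current Saturation}
With currents measured in units of the limit, the limiter is
\begin{equation} \label{eqn:sat}
\sat(z)=\frac{z}{\max(\|z\|_2,1)}.
\end{equation}
We write $x_t$ for the state before the limiter acts and $\hat{x}_t=\sat(x_t)$ for the state after it, so that $x_{t+1}=A\hat{x}_t+Bu_t$.

\subsection{Closed-Loop System}
Let the reference $x^*$ and the input $u^*$ satisfy $x^*=Ax^*+Bu^*$. Under the feedback $u_t=u^*-K(\hat{x}_t-x^*)$, the error $\Delta x_t=x_t-x^*$ obeys
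\begin{subequations} \label{eqn:Dx}
\begin{align}
\Delta x_{t+1} &= (A-BK)(\hat{x}_t-x^*), \label{eqn:step}\\
\hat{x}_t &= \sat(\Delta x_t+x^*).
\end{align}
\end{subequations}
This is system (3) of~\cite{jz2024}.

\section{LYAPUNOV STABILITY}

Let $\rho=\|A-BK\|_2$ be the spectral norm of the closed-loop matrix. Since $\rho^2$ is the largest eigenvalue of $(A-BK)^\top(A-BK)$, the LMI in the following theorem says exactly that $\rho<1$.

\begin{theorem} \label{thm:main}
In the system \eqref{eqn:Dx}, let $\|x^*\|_2\leq 1$ and
\begin{equation} \label{eqn:K}
(A-BK)^\top(A-BK)-I\prec 0.
\end{equation}
Then for every $x_0\in\mathbb{R}^n$ and every $t\geq 0$,
\begin{equation} \label{eqn:rate}
\|\hat{x}_t-x^*\|_2\leq\|\Delta x_t\|_2\leq\rho^t\|\Delta x_0\|_2.
\end{equation}
In particular, $x^*$ is globally exponentially stable, and hence asymptotically stable.
\end{theorem}

\vspace{3pt}
This contains Theorem~1 of~\cite{jz2024}, which asserts asymptotic stability under \eqref{eqn:K} for $n=2$, $\|x^*\|_2<1$ and $\|x_0\|_2<1$. We keep the Lyapunov function $V(z)=z^\top z$ used there. The idea is that when the limiter divides the state by $r$, it also divides the cross term of $V(x_t-x^*)$ by $r$. Multiplying the new value of $V$ by $r$ restores that term, so it drops out of the comparison.

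\begin{proofref}{\ref{thm:main}}
Fix $t$ and let $r=\max(\|x_t\|_2,1)$, so that $\Delta x_t=r\hat{x}_t-x^*$. Both $V(r\hat{x}_t-x^*)$ and $rV(\hat{x}_t-x^*)$ have the cross term $-2r\,\hat{x}_t^\top x^*$, so
\begin{equation} \label{eqn:identity}
V(\Delta x_t)-rV(\hat{x}_t-x^*)
=(r-1)\left(r\|\hat{x}_t\|_2^2-\|x^*\|_2^2\right).
\end{equation}
The right side is nonnegative, because either $r=1$ or $r>1=\|\hat{x}_t\|_2\geq\|x^*\|_2$. As $r\geq 1$, we get $\|\hat{x}_t-x^*\|_2\leq\|\Delta x_t\|_2$. Then \eqref{eqn:step} gives $\|\Delta x_{t+1}\|_2\leq\rho\|\Delta x_t\|_2$, and \eqref{eqn:rate} follows by induction.
\end{proofref}

\subsection{The role of the Euclidean norm}
The proof uses Euclidean geometry once, when it expands the squares in \eqref{eqn:identity}. One might hope to avoid even this, and to argue only from the triangle inequality and the fact that the limit and the error are measured in the same norm. Such an argument would apply to every norm. Radial saturation is known to be able to increase distances in other norms~\cite{defigueiredo1967}, and the next theorem shows that convergence itself can fail.

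\begin{theorem} \label{thm:maxnorm}
Let $n=2$ and replace $\|\cdot\|_2$ by $\|\cdot\|_\infty$ in \eqref{eqn:sat}. There are a closed-loop matrix with induced norm $\|A-BK\|_\infty<1$ and points with $\|x^*\|_\infty<1$ and $\|x_0\|_\infty<1$ for which neither $x_t$ nor $\hat{x}_t$ converges to $x^*$.
\end{theorem}

\vspace{3pt}
Thus every proof of Theorem~\ref{thm:main} must use some property of $\|\cdot\|_2$ beyond the norm axioms.

\begin{proofref}{\ref{thm:maxnorm}}
Take
$$
A-BK=\frac{3}{4}\begin{bmatrix}0&-1\\0&1\end{bmatrix},\quad
x^*=\begin{bmatrix}0.9\\0.9\end{bmatrix},\quad
x_0=\begin{bmatrix}0.9\\0.5\end{bmatrix}.
$$
The induced norm is $3/4$. If the second entry of $\hat{x}_t$ is $0.5$, as it is for $t=0$, then $\Delta x_{t+1}=(0.3,-0.3)$. This gives $x_{t+1}=(1.2,0.6)$ and $\hat{x}_{t+1}=(1,0.5)$, whose second entry is again $0.5$. Both states therefore keep these values at all later times.
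\end{proofref}

\section{COMPARISON OF PROOFS}

We compare \eqref{eqn:identity} with the two arguments described in the introduction. The three differ in how they show $V(\hat{x}_t-x^*)\leq V(\Delta x_t)$ when the limiter is active, so assume $r>1$.

The proof in~\cite{jz2024} splits $x^*$ into components parallel and orthogonal to $x_t$. It applies the Pythagorean theorem to each of the two errors, and compares the parallel parts by means of
$$
\frac{x_t^\top x^*}{\|x_t\|_2^2}<\frac{1}{\|x_t\|_2}<1,
$$
where the first inequality comes from Cauchy--Schwarz.

The projection argument is brief if nonexpansiveness is quoted, but the quoted result contains the inequality to be shown. To prove it, one checks that the angle at $\hat{x}_t$ is not acute,
$$
(x_t-\hat{x}_t)^\top(\hat{x}_t-x^*)=(r-1)(1-\hat{x}_t^\top x^*)\geq 0,
$$
and expands the square of $(x_t-\hat{x}_t)+(\hat{x}_t-x^*)$. In its most compact form, the argument consists of the identity
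\begin{equation} \label{eqn:unweighted}
V(\Delta x_t)-V(\hat{x}_t-x^*)=(r-1)\left(r+1-2\,\hat{x}_t^\top x^*\right),
\end{equation}
followed by the Cauchy--Schwarz bound $\hat{x}_t^\top x^*\leq 1$.

Identity \eqref{eqn:identity} is no longer to verify than \eqref{eqn:unweighted}, and no bound has to follow it. Its right side involves only magnitudes, so its sign is read directly from the hypothesis $\|x^*\|_2\leq 1$. Relative to~\cite{jz2024}, we save the decomposition, the comparison of components and Cauchy--Schwarz. Relative to the compact projection argument we save one step, which is the only vector inequality that argument applies to the limiter. The projection argument also gives \eqref{eqn:rate}, so the gain over it lies in the proof and not in the conclusion.

\section{CONCLUSIONS}

We gave a self-contained proof of the stability condition of Joswig-Jones and Zhang for a discrete-time linear system with saturation of the Euclidean magnitude. Weighting the saturated error by the scaling factor reduces the analysis of the limiter to one identity. When the reference is inside or on the limit and $\|A-BK\|_2<1$, the error decays geometrically from every initial state. An example in the maximum norm shows that the norm axioms alone cannot give this conclusion.

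\section*{APPENDIX}

\subsection{Relation to Stewart's theorem}
The proof above does not rely on this appendix, which records the origin of \eqref{eqn:identity}. In vector form, Stewart's theorem~\cite{coxeter1967} states that for $a,b,p\in\mathbb{R}^n$ and $\theta\in[0,1]$,
\begin{multline*}
V(\theta a+(1-\theta)b-p)=\theta V(a-p)+(1-\theta)V(b-p)\\
-\theta(1-\theta)V(a-b).
\end{multline*}
It is also a standard Hilbert space identity~\cite[Ch.~2]{bauschke2017}. Setting $a=r\hat{x}_t$, $b=0$, $p=x^*$ and $\theta=1/r$, and multiplying by $r$, gives \eqref{eqn:identity}.

\end{document}
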